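# The Price of Avoiding Projections: Sample–Oracle Trade-offs for Stochastic Frank-Wolfe in $\ell_p$ Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Frank-Wolfe methods consume gradient samples and calls to a linear minimization oracle (*lmo*). In Euclidean geometry, both counts can be optimal at once. We prove that this fails in high dimension for every $\ell_p$ norm with $1\le p<2$. We consider smooth convex objectives, unbiased gradient estimates with bounded noise, and a domain inside the unit ball that is accessible only through its *lmo*.

For $1<p<2$ we determine the trade-off up to constants depending on $p$, by a new algorithm and a lower bound for all randomized algorithms. With $k$ samples and $k$ *lmo* calls, the optimal dimension-free error is of order $k^{-\min\{1/2,\,(3p-2)/(p+2)\}}$. The rate $k^{-1/2}$ is therefore attainable exactly when $p\ge 6/5$.

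For $p=1$, fixed $\alpha\in(0,1)$, and dimension $n$ at least a large polynomial in $1/\varepsilon$, every method with at most $n^{1-\alpha}$ *lmo* calls needs $\Omega(\varepsilon^{-3}\log n)$ samples. Mirror descent needs only $\mathcal O(\varepsilon^{-2}\log n)$.

## 1 Introduction

We study the stochastic composite problem of Locatello, Yurtsever, Fercoq and Cevher [1]:

$$
\underset{x\in\mathcal X}{\text{minimize}}\quad F(x):=f(x)+g(Ax). \tag{P}
$$

Fix $1\le p<2$, let $q=p/(p-1)\in(2,\infty]$, and let $\mathcal B$ be the unit $\ell_p$ ball of $\mathbb R^n$. Our standing conditions are:

▷ $\mathcal X\subseteq\mathcal B$ is compact and convex, and is known only through its *lmo*.

▷ $f:\mathbb R^n\to\mathbb R$ is convex, satisfies $\|\nabla f(x)-\nabla f(x')\|_q\le L\|x-x'\|_p$, and is known only through noisy evaluations.

▷ $A:\mathbb R^n\to\mathbb R^d$ is a known linear map, and $g$ is a known convex function that is $L_g$-Lipschitz in the Euclidean norm.

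The method SHCGM of [1] has error $\mathcal O(k^{-1/3})$ after $k$ samples and $k$ *lmo* calls. Its authors ask whether a faster rate is compatible with equal or better sample complexity. In Euclidean geometry, sliding methods give a positive answer [2, 3]. We answer the question for every $p\in[1,2)$.

▷ **The trade-off for $1<p<2$.** In high dimension, with problem constants fixed and $g=0$, a budget of $Q$ *lmo* calls with $\varepsilon^{-1}\lesssim Q\lesssim\varepsilon^{-(q+2)/4}$ gives optimal sample complexity
$$\Theta_p\big(\varepsilon^{-3}(Q\varepsilon)^{-4/(q-2)}\big).$$
Thus the optimal *lmo* count forces $\varepsilon^{-3}$ samples, and the optimal sample count $\varepsilon^{-2}$ forces $\varepsilon^{-(q+2)/4}$ calls.

▷ **An optimal method.** The upper bound comes from a new sliding method. It also handles $g$ once $Q\gtrsim\varepsilon^{-2}$.

▷ **A threshold for $p=1$.** In high dimension, the sample exponent $3$ cannot be improved with $n^{1-\alpha}$ *lmo* calls. For $g=0$ and bounded gradients, it drops to $2$ with $n\cdot\mathrm{poly}(\log n,1/\varepsilon)$ calls.

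▷ **Exact gradients.** The obstruction persists without noise. For every $p<2$, methods with $\mathcal O(1/\varepsilon)$ *lmo* calls need $\Omega(1/\varepsilon)$ gradients in high dimension.

### 1.1 Motivation: Sparse and Low-Rank Domains

Frank-Wolfe methods are often applied to subsets of an $\ell_1$ ball or a nuclear-norm ball. The semidefinite programs and the matrix completion problem in [1] are examples. On such domains it is natural to measure noise in the $\ell_\infty$ or the spectral norm.

Euclidean guarantees can then hide a factor of the dimension. A noise vector with entries $\pm1$ has $\ell_\infty$ norm $1$ and squared Euclidean norm $n$. Mirror descent replaces this factor $n$ by $\log n$, but it requires Bregman projections onto $\mathcal X$. We ask how many linear minimizations are needed to obtain the same statistical benefit.

### 1.2 Notation and Preliminaries

Write $\|\cdot\|=\|\cdot\|_p$, $\|A\|=\max_{x\in\mathcal B}\|Ax\|_2$, $M=L_g\|A\|$ and $\kappa=L/\varepsilon$. Positive constants $c,C$ depend only on their subscripts. Let $x^\star$ solve (P), with value $F^\star$. An $\varepsilon$-solution is a point $x\in\mathcal X$ with $F(x)\le F^\star+\varepsilon$.

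**Linear minimization oracle.** Given any $c\in\mathbb R^n$, the *lmo* returns an exact minimizer of $\langle c,\cdot\rangle$ over $\mathcal X$.

**Stochastic first-order oracle (*sfo*).** Given any $x\in\mathcal B$, the *sfo* uses fresh randomness to return unbiased estimates of $f(x)$ and $\nabla f(x)$. Almost surely, their errors are at most $\sigma$ in absolute value and in $\ell_q$ norm, respectively. One call counts as one sample. The estimates need not come from a smooth or convex sample function.

**Sample complexity.** Consider randomized algorithms that know $n,p,L,\sigma,g,A$ and have unlimited computation and memory. Let $\mathsf S(\varepsilon,Q)$ be the least number of samples with which such an algorithm, using at most $Q$ *lmo* calls, finds an $\varepsilon$-solution with probability at least $1/2$ on every instance with parameters $(n,p,L,\sigma,M)$.

## 2 Mirror Sliding and Its Optimality

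A direct non-Euclidean version of sliding would approximate each Bregman projection by $R$ Frank-Wolfe steps. The function $\Psi(x)=\|x\|^2$ is only Hölder smooth, so the usual analysis gives an error of order $R^{-(p-1)}$.

We instead keep a mirror iterate $z_t$ in the known ball $\mathcal B$. The inner Frank-Wolfe loop penalizes the squared distance to $z_t$, and the average gradient of this penalty updates $z_t$. The penalty absorbs most of the Frank-Wolfe error and leaves $R^{-2/q}$. The term $g$ is treated by decreasing smoothing, as in [1, 4], written in dual averaging form.

> **Algorithm 1 (Mirror sliding).**
>
> **Input:** integers $T,R,B\ge1$. Set $\eta=2L$ and $\beta=\|A\|\sqrt{2/(TR)}/L_g$. Initialize $\bar x_0,V,u,W$ at zero.
>
> **For** $t=1,\dots,T$:
>
> 1. Set $z_t=\arg\max_{z\in\mathcal B}\{\langle V,z\rangle-\frac{2}{p-1}\|z\|^2\}$ and $w_t=\frac{(t-1)\bar x_{t-1}+2z_t}{t+1}$.
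> 2. Let $d_t$ be the average of $B$ gradient samples at $w_t$. Set $c_0=z_t$ and $\omega_t=\frac{2t}{T(T+1)R}$.
> 3. **For** $r=1,\dots,R$:
>    - $W\leftarrow W+\omega_t$ and $y_{t,r}=\arg\max_y\{\langle y,u\rangle-Wg^*(y)-\frac\beta2\|y\|_2^2\}$;
>    - $v_{t,r}=\nabla\Psi(c_{r-1}-z_t)$;
>    - $s_{t,r}=\mathrm{lmo}\big(t(d_t+A^\top y_{t,r})+\eta v_{t,r}\big)$;
>    - $c_r=c_{r-1}+(s_{t,r}-c_{r-1})/r$, $\ u\leftarrow u+\omega_tAs_{t,r}$, $\ V\leftarrow V+v_{t,r}/R$.
> 4. Set $x_t=c_R$ and $\bar x_t=\frac{(t-1)\bar x_{t-1}+2x_t}{t+1}$.
>
> **Output:** $\bar x_T\in\mathcal X$.

The point $z_t$ has a closed form, and $y_{t,r}$ costs one proximal step for $g$. If $M=0$, take $y_{t,r}=0$. If $p=1$, take $\eta=0$ and $z_t=v_{t,r}=0$, which gives a minibatch Frank-Wolfe method.

**Theorem 1 (Trade-off for $1<p<2$).** *Assume $\kappa\ge C_p$, and put*

$$
\theta=\min\Big\{(Q/\kappa)^{\frac2{q-2}},\ \sqrt\kappa\Big\},\qquad
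\mathsf T=\frac{\kappa}{\theta}+\frac{\kappa}{\theta^2}\cdot\frac{\sigma^2}{\varepsilon^2}.
$$

*(a) If $Q\ge C_p(\kappa+M^2/\varepsilon^2)$, then $\mathsf S(\varepsilon,Q)\le C_p\mathsf T$ in every dimension. Algorithm 1 attains this bound.*

*(b) If $\kappa\le Q\le\kappa^{(q+2)/4}$ and $n\ge(Q+\sigma/\varepsilon)^{C_p}$, then $\mathsf S(\varepsilon,Q)\ge c_p\mathsf T$, even for $g=0$.*

At $Q=\kappa^{(q+2)/4}$ we have $\mathsf T=\sqrt\kappa+\sigma^2/\varepsilon^2$. This is the complexity of accelerated stochastic mirror descent with exact projections [5].

**Theorem 2 (Threshold for $p=1$).** *Assume $\kappa\ge C$.*

*(a) If $Q\ge C(\kappa+M^2/\varepsilon^2)$, then $\mathsf S(\varepsilon,Q)\le C\kappa\,(1+\sigma^2\varepsilon^{-2}\log 2n)$.*

*(b) Let $0<\alpha<1$, $n\ge C_\alpha((L+\sigma)/\varepsilon)^{80/\alpha}$ and $Q\le n^{1-\alpha}$. Then $\mathsf S(\varepsilon,Q)\ge c\kappa$, even for $g=0$. If also $\sigma\ge160\varepsilon$, then*

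$$
\mathsf S(\varepsilon,Q)\ge c\,\alpha\,\frac{L\sigma^2\log n}{\varepsilon^3},
$$

*even on the subclass with $g=0$ and $\|\nabla f\|_\infty\le\sigma$ on $\mathcal B$.*

*(c) On that subclass, for $\sigma\ge\varepsilon$, it suffices to use $C\sigma^2\varepsilon^{-2}\log 2n$ samples and $Cn\sigma^4\varepsilon^{-4}\log 2n$ lmo calls.*

*Proof sketch for the lower bounds.*

(i) The domain contains many hidden families of atoms, and a good solution must mix a constant fraction of them.

(ii) Each family is thickened by a tiny ball, with larger balls for earlier families. To reach the next family, an *lmo* query must be positive on every atom of the current one.

(iii) Samples give noisy copies of a sign vector that would be such a query. The copies come from a finite pool. For every possible set of observed copies, the family contains atoms made of the *posterior residual* of the signs. These atoms are correlated with the signs, but almost orthogonal to any query computed from the observations.

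(iv) Each family therefore costs either many samples or many *lmo* calls. $\square$

**Corollary 3 (Equal budgets).** *Let $L=\sigma=M=1$, and allow $k$ samples and $k$ lmo calls. For $1<p<2$ and $k\ge C_p$, the best error that can be guaranteed with probability $1/2$ in all dimensions is*

$$
\Theta_p\Big(k^{-\min\left\{\frac12,\ \frac{3p-2}{p+2}\right\}}\Big).
$$

*For $p=1$, large $n$ and $C\log n\le k\le n^{1/60}$, the best error is $\Theta\big((\log n/k)^{1/3}\big)$.*

The exponent $1/3$ of [1] is thus the optimal one in $\ell_1$ geometry.

**Remark (Affine constraints).** Suppose we minimize $f$ over $\mathcal X$ subject to $Ax\in\mathcal K$, with $\mathcal K$ closed and convex and optimal value $f^\star$. Assume strong duality, with a multiplier of Euclidean norm at most $Y$. Then $f(x)\ge f^\star-Y\operatorname{dist}(Ax,\mathcal K)$ on $\mathcal X$. For $g=2Y\operatorname{dist}(\cdot,\mathcal K)$, every $\varepsilon$-solution satisfies $|f(x)-f^\star|\le\varepsilon$ and $\operatorname{dist}(Ax,\mathcal K)\le\varepsilon/Y$. Theorems 1(a) and 2(a) therefore cover affine constraints.

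**Remark (Matrices).** The lower bounds also hold for $n\times n$ matrices with Schatten norms, including nuclear-norm smoothness with spectral-norm noise. Place the hard instance on the diagonal. Its oracles read only the diagonal of a query, and $\|\operatorname{diag}X\|_p\le\|X\|_{S_p}$.

## 3 Related Works

Minibatch stochastic Frank-Wolfe uses $\mathcal O(\varepsilon^{-3})$ samples [6]. Mokhtari et al. [7] obtain this bound with one sample per step, and [1] extends it to (P). Conditional gradient sliding [2] is optimal in both resources for smooth Euclidean problems. MOLES [3] does the same for Lipschitz problems through a Moreau envelope, and its authors note that their results are limited to the Euclidean norm.

| Method | Geometry | *lmo* calls | Samples | Allows $g$ |
|---|---|---|---|---|
| SHCGM [1] | $p=2$ | $\varepsilon^{-3}$ | $\varepsilon^{-3}$ | yes |
| Sliding [2], smooth case | $p=2$ | $\varepsilon^{-1}$ | $\varepsilon^{-2}$ | no |
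| MOLES [3] | $p=2$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ | yes |
| Theorem 1, tight | $1<p<2$ | $\varepsilon^{-1}\lesssim Q\lesssim\varepsilon^{-(q+2)/4}$ | $\varepsilon^{-3}(Q\varepsilon)^{-4/(q-2)}$ | if $Q\gtrsim\varepsilon^{-2}$ |
| Theorem 2, tight | $p=1$ | $\varepsilon^{-1}\lesssim Q\le n^{1-\alpha}$ | $\varepsilon^{-3}\log n$ | if $Q\gtrsim\varepsilon^{-2}$ |

*Table 1: Orders of complexity for fixed problem constants. Tightness refers to high dimension.*

Algorithm 1 takes its two-loop structure from [2]. Its pairing of a feasible point with an infeasible one follows [3, 8]. Frank-Wolfe steps were used for non-Euclidean proximal subproblems in [9]. The quantity $R^{-1/q}$ is the approximate Carathéodory rate in $\ell_p$; see [10].

Lower bounds on the number of linear minimizations appear in [11, 12] and, more recently, in [13, 14]. Guzmán and Nemirovski [15] show that Frank-Wolfe is nearly optimal on high-dimensional $\ell_\infty$ balls, where projections do not help either. Hazan and Koren [16] show that optimization oracles have limited power in adversarial online learning. We know of no earlier result in which smooth convex minimization cannot attain its optimal sample and *lmo* counts together.

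Placing noise only on the last active link of a chain is an idea of Arjevani et al. [17]. Our union bound over records is a description-length argument in the style of [18]. The residual atoms and the ordered thickening are, to our knowledge, new.

Variance-reduced Frank-Wolfe methods [19] reach $\varepsilon^{-2}$ samples by evaluating a smooth sample function at two points. That is a stronger oracle, and our stochastic lower bounds do not apply to it.

## 4 Conclusions

For black-box domains in $\ell_p$ geometry with $p<2$, avoiding projections has a statistical cost. We determined this cost up to constants for $1<p<2$. For $p=1$ with bounded gradients and $g=0$, we located the budget at which it disappears, which is $n^{1\pm o(1)}$ calls at fixed accuracy.

The lower bounds concern worst-case domains. They do not restrict methods that use an explicit description of $\mathcal X$. We have not optimized the dimension requirements, and it remains open whether the stochastic bounds hold for noise that is independent of the query point.

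## A Convergence Rate

We use two standard facts; see [20].

**(F1)** For $1<p\le2$, the function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex in $\ell_p$, and $\frac12\|\cdot\|_q^2$ is $(q-1)$-smooth in $\ell_q$. Hence an average of $B$ independent centered vectors of $\ell_q$ norm at most $\sigma$ has expected squared norm at most $(q-1)\sigma^2/B$.

**(F2)** Let $\Phi\ge0$ be $\lambda$-strongly convex on a compact convex set, and let $z_t$ maximize $\langle\sum_{i<t}v_i,z\rangle-\Phi(z)$ over that set. Then every $z$ in the set satisfies
$$\sum_t\langle v_t,z-z_t\rangle\le\Phi(z)+\frac1{2\lambda}\sum_t\|v_t\|_*^2.$$

**Lemma 4.** *Let $1<p<2$, $\|s-y\|\le2$ and $0<\gamma\le1$. Then*

$$
\Psi((1-\gamma)y+\gamma s)\le(1-\gamma)\Psi(y)+\gamma\Big[\langle\nabla\Psi(y),s\rangle-\tfrac18\|\nabla\Psi(y)\|_q^2+548\,\gamma^{2/q}\Big].
$$

*Proof.* We have $\|\nabla\Psi(y)\|_q=2\|y\|$ and $\langle\nabla\Psi(y),y\rangle=2\Psi(y)$. We first show that

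$$
\Psi(y+w)\le\Psi(y)+\langle\nabla\Psi(y),w\rangle+4\|y\|^{2-p}\|w\|^p+9\|w\|^2. \tag{1}
$$

The case $y=0$ is trivial, so normalize $\|y\|=1$. If $\|w\|\ge1$, the triangle inequality bounds the remainder by $4\|w\|+\|w\|^2\le5\|w\|^2$.

If $\|w\|\le1$, put $U=\|y+w\|^p$, so that $|U-1|\le3\|w\|$. The derivative of $|t|^p$ is $(p-1)$-Hölder with constant $2p$. Summing over coordinates gives
$$U-1\le\tfrac p2\langle\nabla\Psi(y),w\rangle+2\|w\|^p.$$
Since $1\le 2/p\le2$, we also have $U^{2/p}\le1+\frac2p(U-1)+(U-1)^2$. These inequalities give (1).

Now take $w=\gamma(s-y)$. The last two terms of (1) sum to at most $\gamma\,(16\|y\|^{2-p}\gamma^{p-1}+36\gamma)$. Distinguishing whether $\|y\|^p\ge32\gamma^{p-1}$ gives
$$16\|y\|^{2-p}\gamma^{p-1}\le\tfrac12\Psi(y)+512\gamma^{2/q}.$$
Finally use $\gamma\le\gamma^{2/q}$ and $\frac12\Psi(y)=\frac18\|\nabla\Psi(y)\|_q^2$. $\square$

**Lemma 5.** *Algorithm 1 satisfies*

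$$
g(A\bar x_T)-g(Ax^\star)\le\sum_{t,r}\omega_t\langle A^\top y_{t,r},s_{t,r}-x^\star\rangle+M\sqrt{2/(TR)}.
$$

*Proof.* Assume $M>0$. Number the inner steps $i=1,\dots,TR$, with weights $\omega_i$, and let $u_i,W_i$ be the values after step $i$. Define
$$\phi_i(u)=\sup_{y\in\operatorname{dom}g^*}\big\{\langle y,u\rangle-W_ig^*(y)-\tfrac\beta2\|y\|_2^2\big\}.$$
For $i\ge1$ this function is $1/\beta$-smooth, with gradient $y_i$ at $u_{i-1}$. Also $\phi_i(u_{i-1})\le\phi_{i-1}(u_{i-1})-\omega_ig^*(y_i)$. Hence

$$
\phi_i(u_i)\le\phi_{i-1}(u_{i-1})+\omega_i\big[\langle y_i,As_i\rangle-g^*(y_i)\big]+\frac{\omega_i^2\|A\|^2}{2\beta}.
$$

Sum over $i$, noting that $\phi_0(0)\le0$. At the end, $W=1$ and $u=A\bar x_T$. Since $\operatorname{dom}g^*$ lies in the Euclidean ball of radius $L_g$, the final value is at least $g(A\bar x_T)-\beta L_g^2/2$. Conclude with $-g^*(y_i)\le g(Ax^\star)-\langle y_i,Ax^\star\rangle$ and $\sum_i\omega_i^2\le2/(TR)$. $\square$

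**Proposition 6.** *For $1<p<2$,*

$$
\mathbb EF(\bar x_T)-F^\star\le C_p\Big(\frac L{T^2}+\frac L{TR^{2/q}}+\frac{T\sigma^2}{LB}\Big)+M\sqrt{\frac2{TR}}.
$$

*For $p=1$, the same bound holds with the term $C_p(\cdots)$ replaced by $2L/T+2\sigma\sqrt{2\log(2n)/B}$.*

*Proof.* First let $p>1$, and put $\bar v_t=\frac1R\sum_rv_{t,r}$. Apply Lemma 4 with $y=c_{r-1}-z_t$, $s=s_{t,r}-z_t$ and $\gamma=1/r$. Multiply by $r$, sum, and use Jensen's inequality:

$$
\|x_t-z_t\|^2+\tfrac18\|\bar v_t\|_q^2\le\frac1R\sum_r\langle v_{t,r},s_{t,r}-z_t\rangle+C_pR^{-2/q}.
$$

Split $s_{t,r}-z_t$ at $x^\star$. By the definition of the *lmo*,
$$\eta\langle v_{t,r},s_{t,r}-x^\star\rangle\le-t\langle d_t+A^\top y_{t,r},s_{t,r}-x^\star\rangle.$$
By (F1) and (F2),
$$\sum_t\langle\bar v_t,x^\star-z_t\rangle\le\frac2{p-1}+\frac18\sum_t\|\bar v_t\|_q^2.$$
The terms in $\|\bar v_t\|_q^2$ cancel, and we get

$$
\sum_{t,r}\frac tR\langle d_t+A^\top y_{t,r},s_{t,r}-x^\star\rangle+\eta\sum_t\|x_t-z_t\|^2\le C_p\eta\,(1+TR^{-2/q}). \tag{2}
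$$

For $p=1$ we have $\eta=0$, and (2) follows directly from the definition of the *lmo*.

Let $a_t=t(t+1)/2$, so that $\bar x_t-w_t=(t/a_t)(x_t-z_t)$. Smoothness and convexity give

$$
a_tf(\bar x_t)\le a_{t-1}f(\bar x_{t-1})+tf(x^\star)+t\langle\nabla f(w_t),x_t-x^\star\rangle+L\|x_t-z_t\|^2.
$$

Put $\xi_t=d_t-\nabla f(w_t)$. Sum over $t$, add Lemma 5 multiplied by $a_T$, and apply (2):

$$
\begin{aligned}
a_T\Big(F(\bar x_T)-F^\star-M\sqrt{\tfrac2{TR}}\Big)\le{}& C_p\eta(1+TR^{-2/q})\\
&+\sum_t\Big[(L-\eta)\|x_t-z_t\|^2-t\langle\xi_t,x_t-x^\star\rangle\Big].
\end{aligned}
$$

For $p>1$, the bracket is at most $t^2\|\xi_t\|_q^2/(4L)-t\langle\xi_t,z_t-x^\star\rangle$. The second term has mean zero, and (F1) bounds the first.

For $p=1$, the bracket is at most $L+2t\|\xi_t\|_\infty$. Hoeffding's lemma gives $\mathbb E\|\xi_t\|_\infty\le\sigma\sqrt{2\log(2n)/B}$. $\square$

### A.1 Proofs of the upper bounds

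By Markov's inequality, expected error $\varepsilon/2$ suffices in each case.

*Theorem 1(a).* For a large constant $C'=C'(p)$, take

$$
T=\lceil C'\kappa/\theta\rceil,\qquad R=\lfloor Q/T\rfloor,\qquad B=1+\lceil C'^2\sigma^2/(\varepsilon^2\theta)\rceil.
$$

The assumption on $Q$ gives $T\le Q$, so $Q/2\le TR\le Q$. Moreover, $T\ge C'\sqrt\kappa$ and
$$TR^{2/q}\ge\tfrac12T^{1-2/q}Q^{2/q}\ge\tfrac12C'^{\,1-2/q}\kappa.$$
Each of the four terms in Proposition 6 is then at most $\varepsilon/8$. The number of samples is $TB=\mathcal O_p(\mathsf T)$.

*Theorem 2(a).* Take $T=\lceil16\kappa\rceil$, $R=\lfloor Q/T\rfloor$ and $B=1+\lceil512\sigma^2\varepsilon^{-2}\log 2n\rceil$.

*Theorem 2(c).* Let $\Phi(x)=\sum_i\varphi(x_i)$, where $\varphi(0)=\varphi'(0)=0$ and $\varphi''(t)=1/(|t|+1/n)$. On $\mathcal B$ we have $0\le\Phi\le\log(1+n)$. In the $\ell_1$ norm, $\Phi$ is $n$-smooth, and it is $\frac12$-strongly convex on $\mathcal B$ by Cauchy–Schwarz.

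Let $z_t$ minimize $\lambda\langle\sum_{i<t}d_i,x\rangle+\Phi(x)$ over $\mathcal X$. After $R$ steps, Frank-Wolfe has error $\mathcal O(n/R)$ on this problem [11]. Thus $\mathcal O(n\sigma^2/\varepsilon^2)$ calls give $x_t\in\mathcal X$ with $\|x_t-z_t\|_1\le\varepsilon/(8\sigma)$.

Let $d_t$ be one gradient sample at $x_t$, so that $\|d_t\|_\infty\le2\sigma$. By (F2) with the best $\lambda$, the average of $x_1,\dots,x_T$ has expected error at most $4\sigma\sqrt{\log(1+n)/T}+\varepsilon/4$. Take $T=\lceil256\sigma^2\varepsilon^{-2}\log 2n\rceil$. $\square$

## B Lower Bounds

Both lower bounds follow from one statement. We read $1/q=0$ when $p=1$.

**Proposition 7.** *Let $N,R\ge1$ and $s\ge0$ be integers. Put $H=100N$ and $\rho=(2R)^{1/q}$, and assume $240H\rho^2\varepsilon\le L$. If $s\ge1$, put $\gamma=80\rho\varepsilon/\sigma$ and assume $\gamma\le\frac12$ and $2s\gamma^2\le q$. If $s=0$, put $\gamma=0$. Let $\nu$ be an integer with*

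$$
\nu\ge\max\big\{\nu_0,\ H(s+1),\ (2HR)^{1/q},\ \log(2R),\ e^{2s\gamma^2}\big\},
$$

*where $\nu_0$ is an absolute constant, and let $n\ge R\nu^{18}$.*

*Suppose an algorithm with at most $S$ samples and $Q$ lmo calls finds an $\varepsilon$-solution with probability at least $\frac12$ on every instance with $g=0$. Then*

$$
\frac S{s+1}+\frac QR\ge N.
$$

*For $p=1$, only instances with $\|\nabla f\|_\infty\le40\varepsilon$ are needed.*

### B.1 The random instance

Set $m=\nu^{11}$, $P=\nu^6$ and $\delta=\nu^{-3}$. There are $H$ *stages*. Each stage has $2R$ *cells*, and each cell has $m$ *slots*. Each slot owns a separate group of $\nu^5$ coordinates. This uses at most $R\nu^{18}$ coordinates.

Independently for each slot $i$, draw:

- a coordinate vector $e_i$, uniformly from its group;
- a uniform sign $\tau_i$, independent of $e_i$;
- signs $\zeta_i^1,\dots,\zeta_i^P$ that are independent given $(e_i,\tau_i)$, each with conditional mean $\gamma\tau_i$.

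For every $I\subseteq\{1,\dots,P\}$ with $|I|=s$, define the residual

$$
\Delta_i^I=\tau_i-\mathbb E[\tau_i\mid\zeta_i^t,\ t\in I].
$$

Then $|\Delta_i^I|=\tau_i\Delta_i^I\le2$. Let $\mu=\mathbb E|\Delta_i^I|$. This is the mean posterior variance of $\tau_i$.

Let $\pi_\pm$ be the laws of the $s$ observations given $\tau_i=\pm1$. By Cauchy–Schwarz,

$$
\mu=\sum_\zeta\frac{2\pi_+(\zeta)\pi_-(\zeta)}{\pi_+(\zeta)+\pi_-(\zeta)}\ge\Big(\sum_\zeta\sqrt{\pi_+(\zeta)\pi_-(\zeta)}\Big)^2=(1-\gamma^2)^s\ge e^{-2s\gamma^2}.
$$

Consequently,

$$
\mu\ge1/\nu,\qquad \mu^{-1/q}\le e,\qquad \delta^2\mu^2m\ge\nu^3. \tag{3}
$$

**Domain.** For each stage $j$, cell $r$ and set $I$, define an *atom*

$$
a_{j,r}^I=\frac{m^{-1/p}}{12\mu}\sum_{i\in\text{cell }(j,r)}\Delta_i^Ie_i.
$$

There are at most $2HRP^s\le\frac12e^{\nu^2}$ atoms. The domain is

$$
\mathcal X=\operatorname{conv}\bigcup_{j,r,I}\big(a_{j,r}^I+3(H-j)\delta\,\mathcal B\big).
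$$

On a query $c$, the *lmo* selects the label $(j,r,I)$ that minimizes
$$\langle c,a_{j,r}^I\rangle-3(H-j)\delta\|c\|_q,$$
breaking ties lexicographically. It returns $a_{j,r}^I-3(H-j)\delta\,u(c)$. Here $u(c)\in\mathcal B$ is a fixed choice with $\langle c,u(c)\rangle=\|c\|_q$. This is an exact *lmo*.

**Objective.** Let

$$
b_j=m^{-1/q}\sum_{i\in\text{stage }j}\tau_ie_i,\qquad f(x)=\sum_{j=1}^Hh(\langle b_j,x\rangle),
$$

where $h(0)=0$ and $h'(t)=40\varepsilon\min\{1,(6Ht-1)_+\}$. The function $h$ is convex and nonnegative, vanishes for $t\le1/(6H)$, and satisfies

$$
h(t)\ge40\varepsilon\big(t-\tfrac1{3H}\big). \tag{4}
$$

The vectors $b_j$ have disjoint supports and $\|b_j\|_q=\rho$, and $h'$ is $240H\varepsilon$-Lipschitz. Write $v^{(j)}$ for the restriction of $v$ to stage $j$. Since $q\ge p$,

$$
\|\nabla f(x+v)-\nabla f(x)\|_q\le240H\varepsilon\rho^2\,\big\|(\|v^{(j)}\|_p)_j\big\|_q\le L\|v\|_p.
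$$

Every signed sum of the $b_j$ has $\ell_q$ norm $(2HR)^{1/q}\le\nu$, so $0\le f\le40\varepsilon\nu$ on $\mathcal B$. For $p=1$ we have $\|\nabla f\|_\infty\le40\varepsilon$.

**Stochastic oracle.** If $s=0$, the *sfo* is exact. Suppose $s\ge1$. Let $\bar\zeta_i$ be the average of $\zeta_i^1,\dots,\zeta_i^P$, and put

$$
\zeta_i^0=\gamma\tau_i+(\nu^2-1)(\gamma\tau_i-\bar\zeta_i),\qquad
Z_j^t=m^{-1/q}\sum_{i\in\text{stage }j}\zeta_i^te_i\quad(0\le t\le P).
$$

Each call draws an index $t$, which equals $0$ with probability $\nu^{-2}$ and is otherwise uniform on $\{1,\dots,P\}$. The definition of $\zeta^0_i$ gives $\mathbb E_tZ_j^t=\gamma b_j$ exactly, for every realization of the instance.

At a query $x$, let $\lambda_j=h'(\langle b_j,x\rangle)$, and let $J$ be the largest index with $\lambda_J>0$. The oracle draws $\chi\sim\mathrm{Bernoulli}(\lambda_J/(40\varepsilon))$, independently of $t$, and returns

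$$
\sum_{j<J}\lambda_jb_j+\chi\,\frac{40\varepsilon}{\gamma}Z_J^t.
$$

If all $\lambda_j$ vanish, it sets $J=\chi=0$ and returns $0$. The value estimate is an unbiased random rounding of $f(x)$ to an adjacent multiple of $\varepsilon$. Both estimates are unbiased.

**Lemma 8.** *With probability $1-\mathcal O(1/\nu)$, the instance satisfies the conditions of Section 1, has optimal value $0$, and obeys*

$$
\sum_{j=1}^H\langle b_j,x\rangle\ge\frac1{25}\qquad\text{for all }x\in\mathcal X. \tag{5}
$$

*Proof.* By Hoeffding's inequality, the average of $|\Delta_i^I|$ over a given cell lies in $[\mu/2,2\mu]$, except with probability $2e^{-m\mu^2/8}$. Similarly, $|\bar\zeta_i-\gamma\tau_i|\le\nu^{-2}/2$, except with probability $2e^{-\nu^2/8}$. There are at most $e^{\nu^2}$ atoms and $\nu^{12}e^\nu$ slots. By (3), all these events hold together with the stated probability.

On this event, every atom $a$ of stage $j$ satisfies

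$$
\|a\|\le\frac{2\mu^{1/p}}{12\mu}\le\frac e6<\frac12,\qquad \frac1{24}\le\langle b_j,a\rangle\le\frac16.
$$

The thickening radii are at most $3\nu^{-2}$, so $\mathcal X\subseteq\mathcal B$. Thickening changes the sum in (5) by at most $3/\nu$, which proves (5). An average of one atom from each stage has $\langle b_j,x\rangle\le1/(6H)$ for all $j$, so its value is $0$.

Finally, let $s\ge1$. We have $|\zeta_i^0|\le1$, and hence $\|Z_j^t\|_q\le\rho$ for all $t$. The gradient noise is at most $40\varepsilon\rho/\gamma+40\varepsilon\rho\le\sigma$. The value noise is at most $\varepsilon\le\sigma$. $\square$

### B.2 Proof of Proposition 7

Suppose that $S/(s+1)+Q/R<N$. We may assume that, on every sequence of answers, the algorithm respects its budgets and keeps its *sfo* queries and its output in $\mathcal B$.

Divide a run into *levels* $1,2,\dots$. A level ends as soon as $s+1$ *sfo* calls or $R$ *lmo* calls have been answered during it. Fewer than $N$ levels are completed, so the final level is at most $N$.

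Draw the oracle's random seeds in advance, $s+1$ for each level. Each call uses a new seed whose position is determined by the past, so the seeds are fresh as required.

In the *truncated run*, calls at level $j$ are answered using only stages $1,\dots,j$ in the definitions of $f$, $\mathcal X$ and the oracles. The thickening radii stay the same. In this run, everything that happens before level $l$ is independent of stage $l$. We show that four events concerning this run hold together with probability $1-\mathcal O(1/\nu)$.

**(E1)** *If $s\ge1$, the indices $t$ in all the seeds are distinct and nonzero.*

There are at most $\nu$ seeds, so this fails with probability at most $\nu^{-1}+\nu^2/P$. Let $I_j$ be the set of the first $s$ indices assigned to level $j$. If $s=0$, then $I_j=\emptyset$.

**(E2)** *Every sfo query or output $x$ at level $j$ satisfies $\langle b_l,x\rangle\le1/(100H)$ for all $l>j$.*

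If $x\in\mathcal B$ is independent of stage $l$, then $\mathbb E\langle b_l,x\rangle^2\le\nu^{-5}$, because $\|x\|_2\le1$. There are at most $\nu$ points and $\nu$ stages. Chebyshev's inequality bounds the failure probability by $10^4/\nu$.

**(E3)** *Every lmo query $c$ at level $j$ satisfies $\langle c,a\rangle\ge-\delta\|c\|_q$ for all atoms $a$ of stages $l>j$.*

Condition on $c$ and on the positions $e_i$, and normalize $\|c\|_q=1$. The residuals in $a$ are independent, centered and bounded by $2$. By Hölder's inequality, the sum of $\langle c,e_i\rangle^2$ over one cell is at most $m^{1-2/q}$. Hoeffding's inequality and (3) give

$$
\mathbb P(\langle c,a\rangle<-\delta)\le e^{-18\delta^2\mu^2m}\le e^{-18\nu^3}.
$$

Take a union bound over at most $e^{\nu^2}$ queries and $e^{\nu^2}$ atoms.

**(E4)** *For every lmo query $c$ at level $j$, some atom $a$ of stage $j$ satisfies $\langle c,a\rangle\le\delta\|c\|_q$.*

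Here $c$ does depend on stage $j$. Fix $j$, and condition on:

- the algorithm's coins and all oracle seeds, assuming (E1);
- all data of the stages before $j$;
- the positions $e_i$ and the signs $\zeta_i^t$, $t\in I_j$, of all slots in stage $j$.

Under this conditioning the slots of stage $j$ remain independent. Each $\Delta_i^{I_j}$ is centered and lies in an interval of length $2$.

Assign a symbol to each call at level $j$. For an *lmo* call, the symbol is the selected label. For an *sfo* call, it consists of $J$, $\chi$ and the rounded value. There are at most $e^{\nu^2}$ symbols.

The *record* of an *lmo* query lists the symbols of the earlier calls at its level. These comprise at most $R-1$ *lmo* calls and at most $s$ *sfo* calls. In particular, no *sfo* symbol occurs when $s=0$. A record has length less than $R\nu$, so there are at most $e^{R\nu^3}$ possible records.

Fix one possible record. It names fewer than $R$ cells of stage $j$. Condition also on all data in those cells. We can now replay the algorithm along the record:

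- An *lmo* answer is determined by the query and the named atom.
- An *sfo* answer is determined by the query, its symbol, its seed, the earlier stages, and the vectors $Z_j^t$ with $t\in I_j$.

The replay therefore produces a fixed next query $c$. Set $c=0$ if the replay does not fit the record or does not end at an *lmo* query. If $c\neq0$, normalize $\|c\|_q=1$.

Let $\bar a$ be the average of $a_{j,r}^{I_j}$ over the first $R$ cells that the record does not name. Their residuals are still independent and centered. The sum of $\langle c,e_i\rangle^2$ over their slots is at most $Rm^{1-2/q}$. Hoeffding's inequality gives

$$
\mathbb P(\langle c,\bar a\rangle>\delta)\le e^{-72\delta^2\mu^2mR}\le e^{-72R\nu^3}.
$$

Take a union bound over records and levels. Each actual query equals the replay of its actual record, and some atom in the average has inner product at most $\langle c,\bar a\rangle$. This proves (E4).

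**The two runs coincide.** Assume (E1)–(E4), and consider a call at level $j$. By (E2), later stages contribute nothing to $f$ or $\nabla f$ at an *sfo* query, so the true and truncated answers agree.

At a nonzero *lmo* query, stage $j$ gains at least $3\delta\|c\|_q$ over every later stage from its larger thickening. By (E3) and (E4), its best atom loses at most $2\delta\|c\|_q$. Hence no later stage is selected. For $c=0$, both oracles select stage $1$. By induction over the calls, the true run equals the truncated run.

**The output fails.** Assume also the event of Lemma 8, and suppose the output $\hat x$ lies in $\mathcal X$. By (5) and (E2),
$$\sum_{j\le N}\langle b_j,\hat x\rangle\ge\frac1{25}-\frac1{100}=\frac3{100}.$$
Then (4) gives

$$
f(\hat x)\ge40\varepsilon\Big(\frac3{100}-\frac1{300}\Big)>\varepsilon.
$$

Thus, conditionally on the event of Lemma 8, the algorithm succeeds with probability $\mathcal O(1/\nu)$. For large $\nu_0$, this contradicts success probability $1/2$ on every instance. $\square$

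### B.3 Proofs of Theorems 1(b) and 2(b), and of Corollary 3

In both theorems we arrange $Q/R<N/2$. Proposition 7 then gives $S\ge N(s+1)/2$.

*Theorem 1(b).* In the stated range, $\theta=(Q/\kappa)^{2/(q-2)}\le\sqrt\kappa$. Take

$$
R=\big\lceil(2\cdot10^5\,Q/\kappa)^{q/(q-2)}\big\rceil,\qquad N=\big\lfloor\kappa/(24000\rho^2)\big\rfloor.
$$

Then $\rho^2=\Theta_p(\theta)$. Since $\kappa\ge C_p$, we have $N\ge\kappa/(48000\rho^2)$, and so
$$NR\ge\kappa R^{1-2/q}/96000>2Q.$$

If $\sigma\ge160\rho\varepsilon$, take $s=\lfloor(\sigma/(80\rho\varepsilon))^2\rfloor$, so that $2s\gamma^2\le2\le q$. Otherwise take $s=0$. In both cases $s+1\ge c_p(1+\sigma^2/(\varepsilon^2\theta))$, which gives $S\ge c_p\mathsf T$. Both $R$ and the least admissible $\nu$ are at most $(Q+\sigma/\varepsilon)^{C_p}$, so the dimension condition holds after enlarging $C_p$.

*Theorem 2(b).* Here $\rho=1$. Take
$$R=2Q+1,\qquad N=\lfloor\kappa/24000\rfloor,\qquad \nu=\lfloor n^{\alpha/19}\rfloor.$$
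Then $R\nu^{18}\le n$. The choice $s=0$ gives $S\ge c\kappa$.

If $\sigma\ge160\varepsilon$, take $\gamma=80\varepsilon/\sigma$ and $s=\lfloor\log\nu/(2\gamma^2)\rfloor$, so that $e^{2s\gamma^2}\le\nu$. For large $C_\alpha$, the assumption on $n$ gives $\nu\ge((L+\sigma)/\varepsilon)^4$ and $\nu\ge\max\{\nu_0,\log(2R)\}$. Hence $H(s+1)\le\nu^{3/4}\log\nu\le\nu$, and Proposition 7 applies. Finally, $s+1\ge c\alpha\sigma^2\varepsilon^{-2}\log n$.

*Corollary 3.* The lower bound $\Omega(k^{-1/2})$ already holds for linear objectives on an interval [21].

Let $1<p<2$, $Q=k$ and $\kappa=1/\varepsilon$. Then

$$
\mathsf T=\Theta\Big(\kappa^2+\kappa^{\frac{3q-2}{q-2}}\,k^{-\frac4{q-2}}\Big).
$$

Theorem 1(a) fits both budgets when $\kappa\le c_p\min\{k^{1/2},k^{(q+2)/(3q-2)}\}$. Moreover,
$$\frac{q+2}{3q-2}=\frac{3p-2}{p+2},$$
and this exponent is below $1/2$ exactly when $q>6$, that is, when $p<6/5$.

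In that case take $\kappa=C_pk^{(q+2)/(3q-2)}$. For large $k$ we have $\kappa\le k\le\kappa^{(q+2)/4}$, because $(q+2)^2-4(3q-2)=(q-2)(q-6)>0$. Theorem 1(b) then requires more than $k$ samples.

For $p=1$, apply Theorem 2(a) and Theorem 2(b) with $\alpha=1/2$, taking $\varepsilon$ to be a large and a small multiple of $(\log n/k)^{1/3}$, respectively. $\square$
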